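# Two-Stage Robust Optimization Under Decision Dependent Uncertainty: Iteration Bounds From the Chambers of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract—**Consider two-stage robust optimization (RO) with linear recourse and a polyhedral uncertainty set whose right-hand side depends on the first-stage decision. Zhang et al. proved that a Benders method solves it in $O(p+q)$ iterations, where $p$ and $q$ count dual vertices of the recourse problem. Later bounds count bases of the uncertainty set. Both counts can be exponential even when the decision moves a single budget. We give an algorithm that keeps the $O(p+q)$ guarantee and, for piecewise affine dependence, solves at most $\chi+1$ nonconvex master problems. Here $\chi$ counts the chambers, the regions on which all vertices of the uncertainty set move affinely. For rational linear data of length $L$, an exact optimum takes $\chi\cdot\mathrm{poly}(L)$ sub-problem calls. Under complete recourse in dimension $n$, $O(\chi n\log(1/\varepsilon))$ calls suffice for small $\varepsilon$. This is worst-case optimal among algorithms that see the recourse only through dual cuts. For continuous decisions acting on integer data through a fixed number $d$ of affine parameters in $[0,\Gamma]$, the largest possible $\chi$ has order $\Gamma^d\Lambda^{d(d+1)}$, where $\Lambda$ is a circuit bound of the uncertainty set. When $\Gamma$ is encoded in binary, the problem is $\Sigma_2^p$-hard already for $d=\Lambda=1$.

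**Index Terms—**Benders decomposition, chamber, decision-dependent uncertainty, oracle complexity, robust optimization (RO).

## I. INTRODUCTION

### A. Background

A planner can often influence the uncertainty that the plan must withstand. Maintenance narrows a range of failures, and a reserve offer fixes the range of later reserve requests. Two-stage RO with decision-dependent uncertainty (DDU) models this by letting the first-stage decision shape the uncertainty set.

Exact methods alternate between a nonconvex master problem and a bilinear sub-problem. Both are expensive, so the number of times they are solved is a basic measure of efficiency. In many models, the decision acts on a large uncertainty set through only a few quantities. We show how this can be turned into a bound on the number of iterations.

### B. Literature Review

Three lines of work bear on this question.

1) *Exact Algorithms Under DDU:* Zhang et al. [1, Theorem 1] use static robust constraints as Benders cuts. They obtain a robust feasible, $\varepsilon$-optimal decision in $O(p+q)$ iterations. Zeng and Wang [2] develop variants of column-and-constraint generation. Their bounds count the dual extreme points and rays, the bases of the uncertainty set, or the first-stage decisions when these are finitely many. All these bounds come from showing that no object is generated twice.

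2) *Convexity and Complexity:* With a fixed uncertainty set and continuous decisions, the problem is convex. The ellipsoid method [3] and the center-of-gravity method [4], [5] then need only polynomially many sub-problem calls. Zhang, Su, and Liu [6] give a separability condition under which convexity survives decision dependence. In general it is lost: static problems are NP-hard [7], and two-stage problems with continuous variables are $\Sigma_2^p$-hard [8].

3) *Parametric Polyhedra:* The decomposition of a parameter space into chambers is classical [9], [10]. In adjustable RO, multi-parametric programming has been used to solve the recourse problem explicitly [11]. We decompose only the uncertainty set, and our algorithm need not list its chambers.

### C. Contribution and Organization

Our contribution has two parts.

1) *Upper Bounds:* Theorem 1 retains the guarantee of [1] and adds bounds in terms of $\chi$, which does not depend on the recourse. With rational linear data, $\chi\cdot\mathrm{poly}(L)$ sub-problem calls give an exact optimum, without any complete recourse assumption. For example, take continuous decisions and a variable budget on $n_w$ uncertain parameters. Then $n_w+1$ master problems and polynomially many calls suffice, while the bounds of [1], [2] can be exponential. The main device is a convex restriction of the master problem that is exact on a whole chamber and is built by linear programming alone.

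2) *Sharpness:* Theorem 2 determines the largest $\chi$, up to a factor depending only on $d$, for integer data and affine dependence of rank $d$ on continuous decisions. Theorem 3 shows that our bound under complete recourse is optimal for small $\varepsilon$ among methods based on dual cuts, including randomized ones. Theorem 4 shows that low rank alone does not give a polynomial algorithm, even with a mixed-integer solver as an oracle, unless the polynomial hierarchy collapses.

Section II states the model. Section III presents the algorithm, Section IV the chamber count and lower bounds, and Section V three applications. Section VI concludes. Proofs are in the Appendix.

*Notation:* We write $[r]=\{1,\dots,r\}$, and $\mathrm{vert}(P)$ for the vertex set of $P$. The rows of $G$ indexed by $I$ form $G_I$. Interiors, neighborhoods, and volumes within a convex set $Z$ refer to its affine hull, and a point has volume one. LP means linear program.

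## II. PROBLEM FORMULATION

### A. Two-Stage RO With DDU

The problem of [1] is

$$F^*=\min_{x\in X_R}F(x),\qquad F(x)=f(x)+S(x),\qquad S(x)=\max_{w\in W(x)}\ \min_{y\in Y(x,w)}c^Ty, \tag{1}$$

where

$$W(x)=\{w\in\mathbb R^{n_w}:Gw\le z(x)\},\qquad z(x)=g+h(x)\in\mathbb R^r,$$
$$Y(x,w)=\{y\ge0:Ax+By+Cw\le b\},$$
$$X_R=\{x\in X:Y(x,w)\ne\emptyset\ \text{for all } w\in W(x)\}.$$

The set $X$ may include integrality constraints. Recourse is *complete* if $X_R=X$. Let

$$\Pi=\{\pi:B^T\pi\le0,\ -\mathbf 1\le\pi\le0\},\qquad U=\{u:B^Tu\le c,\ u\le0\},$$

and put $p=|\mathrm{vert}(\Pi)|$ and $q=|\mathrm{vert}(U)|$.

*Assumption 1:* 1) Every $W(x)$, $x\in X$, is nonempty and bounded. 2) $U$ and $X_R$ are nonempty, and $S\ge-M$ on $X_R$ for a known $M$. 3) The master problems (4) below attain their minima.

These are the well-posedness conditions on which the method of [1] also relies.

### B. Slices and Chambers

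Fix a family of compact convex sets with union $X$, called *slices*. On each slice, $h$ must be affine, and $f$ must be convex and continuous. Let $n$ be the largest dimension of a slice.

*Remark 1 (Generality):* The singletons always form such a family, so nothing is assumed about $h$. In a bounded mixed-integer linear model, one takes a slice for each value of the integer variables. With finitely many slices, Assumption 1-3) holds automatically.

Let $Z$ be a slice. A *basis* is a set $I\subseteq[r]$ for which $G_I$ is square and invertible. Define

$$w_I(x)=G_I^{-1}z_I(x),\qquad D_I=\{x\in Z:w_I(x)\in W(x)\}.$$

The basis is *feasible* at the points of $D_I$. Its *slacks* are the affine functions $z_i(x)-G_iw_I(x)$, $i\notin I$.

An interior point $\hat x$ of $Z$ is *generic* if every slack that vanishes at $\hat x$ vanishes on all of $Z$. The *chamber* of a generic point is

$$K(\hat x)=\bigcap\{D_I:\hat x\in D_I\}.$$

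Let $\chi$ be the number of chambers, summed over the slices. It is finite when there are finitely many slices. In that case, let $\nu$ be the least ratio $\mathrm{vol}(K)/\mathrm{vol}(Z)$ between a chamber and its slice.

## III. SOLUTION METHOD

### A. Equivalent Transformation

1) *Cuts:* By LP duality, the support function of $W(x)$ is

$$\sigma(x,a)=\max_{w\in W(x)}a^Tw=\min_{\lambda\in\mathcal L(a)}\lambda^Tz(x),\qquad \mathcal L(a)=\mathrm{vert}\{\lambda\ge0:G^T\lambda=a\}. \tag{2}$$

It is concave in $x$ on each slice. A *cut* $j$ is a pair $(v_j,\tau_j)$, where either $v_j\in\mathrm{vert}(\Pi)$ and $\tau_j=0$, or $v_j\in\mathrm{vert}(U)$ and $\tau_j=1$. There are $p+q$ cuts. Put

$$\psi_j(x)=v_j^T(b-Ax)+\sigma(x,-C^Tv_j),\qquad R(x)=\max_{j:\tau_j=0}\psi_j(x).$$

Dualizing the recourse problem as in [1] gives

$$x\in X_R\iff R(x)\le0,\qquad S(x)=\max_{j:\tau_j=1}\psi_j(x)\quad(x\in X_R). \tag{3}$$

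For a pool $\mathcal J$ of cuts, the master problem (MP) of [1] is

$$\min\{f(x)+\alpha:\ x\in X,\ \alpha\ge-M,\ \psi_j(x)\le\tau_j\alpha\ \ (j\in\mathcal J)\}. \tag{4}$$

An *evaluation* at $x$ is one call of the sub-problems of [1]. It computes $R(x)$. If $R(x)>0$, it adds a cut attaining $R(x)$ to $\mathcal J$. Otherwise it computes $S(x)$ and adds a cut attaining $S(x)$. The *incumbent* is the best robust feasible point evaluated so far, and $UB$ is its objective value.

2) *Convex Restriction:* Fix a slice $Z$ and a generic point $\hat x\in Z$, called the *anchor*. For each cut $j$, fix a minimizer $\hat\lambda_j$ in (2) at $(\hat x,-C^Tv_j)$, and set

$$\ell_j(x)=v_j^T(b-Ax)+\hat\lambda_j^Tz(x).$$

This is an affine upper bound for $\psi_j$ on $Z$. The restricted master problem (RMP) is

$$\min\{f(x)+\alpha:\ x\in Z,\ \alpha\ge-M,\ \ \ell_j(x)\le\psi_j(x),\ \ \ell_j(x)\le\tau_j\alpha\ \ (j\in\mathcal J)\}. \tag{5}$$

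It is a convex problem, because each $\psi_j$ is concave. In fact, $\ell_j(x)\le\psi_j(x)$ can be written with an extra vector $w_j$ as

$$Gw_j\le z(x),\qquad \hat\lambda_j^Tz(x)\le-v_j^TCw_j .$$

Lemma 1 in the Appendix shows that $\ell_j=\psi_j$ on $K(\hat x)$ for every cut. Hence the RMP and the MP agree over that chamber.

### B. Chamber-Wise Benders Decomposition Algorithm

**Algorithm 1** Chamber-Wise Benders Decomposition

**Input:** Problem (1), its slices, $M$, and a tolerance $\varepsilon\ge0$.

1. Set $\mathcal J=\emptyset$ and $UB=+\infty$.
2. Solve the MP (4). Let $(x^k,\alpha^k)$ be its solution and $LB$ its value.
3. If $LB\ge UB-\varepsilon$, return the incumbent.
4. Choose a slice $Z\ni x^k$ and an anchor $\hat x\in Z$ with $x^k\in K(\hat x)$.
5. For $s=1,2,\dots$:
   - (i) Solve the RMP (5). Let $(\bar x,\bar\alpha)$ be its solution and $\mathrm{val}$ its value, with $\mathrm{val}=+\infty$ if it is infeasible.
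   - (ii) If $\mathrm{val}\ge UB-\varepsilon$, go to line 2.
   - (iii) If $s$ is odd, evaluate $\bar x$. If $s$ is even, evaluate a *test point* in $Z$.

One execution of lines 4 and 5 is a *phase*. We use two rules for the test points. The *centroid rule* takes the centroid of

$$P=\{x:\ (x,\alpha)\text{ is feasible in (5) and }f(x)+\alpha<UB\text{ for some }\alpha\}. \tag{6}$$

The *ellipsoid rule*, specified in the Appendix, takes the queries of the ellipsoid method.

*Remark 2 (Choosing the Anchor):* Let $x^\circ$ be an interior point of $Z$, and let $e_1,e_2,\dots$ be a basis of the direction space of $Z$. Consider

$$\hat x(\eta)=x^k+\eta(x^\circ-x^k)+\sum_i\eta^{i+1}e_i .$$

A slack that is not identically zero on $Z$ becomes a nonzero polynomial in $\eta$. So, for all small $\eta>0$, these points are generic and have the same chamber. That chamber is closed and therefore contains $x^k$. To find $\hat\lambda_j$, minimize the coefficients of $\lambda^Tz(\hat x(\eta))$ lexicographically, which takes at most $n+2$ LPs.

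**Theorem 1:** Under Assumption 1, with any test points, Algorithm 1 returns $x\in X_R$ with $F(x)\le F^*+\varepsilon$. It solves at most

$$\min\{p+q+1,\ \chi\}+1$$

master problems (4) and makes at most $3(p+q)+1$ evaluations. If there are finitely many slices, it also makes at most $2T\chi$ evaluations in each of the following cases.

a) *Rational linear data.* Each slice is a rational polytope on which $f$ is affine. The data of (1) on any one slice, including $M$, are rational and have encoding length at most $L$. The ellipsoid rule is used. Then $T=\mathrm{poly}(L)$ for a universal polynomial, and $\varepsilon=0$ is allowed.

b) *Complete recourse.* Here $X_R=X$, $\varepsilon>0$, and $\sup_XF-\inf_XF\le V$ with $V>0$. The centroid rule is used. Then

$$T=1+\big\lfloor 2.2\,\big(n\ln(1+V/\varepsilon)+\ln(1/\nu)\big)\big\rfloor .$$

*Remark 3 (Comparison):* With singleton slices, each phase is one evaluation, and we recover the method of [1]. For purely integer decisions, $\chi=|X|$. When the rank of $h$ or the number of integer variables is large, $\chi$ can exceed the basis count of [2]. Alternating the two algorithms gives the smaller bound up to a factor of two.

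*Remark 4 (Convex Recourse):* Suppose the recourse value is any finite convex function of $(x,w)$. An affine minorant that touches it at a worst case gives a valid cut that is exact at the evaluated point. The proofs of case b) and of the bound $\chi+1$ use nothing more about the recourse. Both therefore remain valid under the hypotheses of case b), although $p+q$ is no longer defined.

## IV. CHAMBER COUNT AND LOWER BOUNDS

### A. Decision Dependence of Low Rank

A *circuit* of $G$ is a nonzero vector $\mu$ with $G^T\mu=0$, minimal support, and coprime integer entries.

*Assumption 2:* 1) $X$ is a single slice. 2) $h(x)=H\theta(x)$ for an affine map $\theta:X\to[0,\Gamma]^d$. 3) $G$, $g$, and $H$ are integral, and $\|H^T\mu\|_\infty\le\Lambda$ for every circuit $\mu$. Here $d$, $\Gamma$, and $\Lambda$ are positive integers.

This restricts neither the dimension of $x$ nor the matrix $A$. Let $\Delta$ be the largest absolute subdeterminant of $G$. By Cramer's rule, any $\Lambda\ge(n_w+1)\Delta\max_{i,l}|H_{il}|$ is admissible.

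**Theorem 2:** a) Under Assumptions 1-1) and 2,

$$\chi\le\big(3^d(d+1)\big)^d\,\Gamma^d\Lambda^{d(d+1)}.$$

b) For each $d$ there is $c_d>0$ such that, for all $\Gamma$ and $\Lambda$, some uncertainty set satisfying these assumptions has $\chi\ge c_d\Gamma^d\Lambda^{d(d+1)}$. One can take $X=[0,\Gamma]^d$ and $G$ totally unimodular.

The same exponent occurs in the count of subspaces spanned by short lattice vectors [12]. We give a direct proof.

**Corollary 1:** Fix $d$. Under Assumptions 1 and 2, with the data of Theorem 1-a), an exact optimum is found with $\Gamma^d\Lambda^{d(d+1)}\mathrm{poly}(L)$ evaluations. All other work can be done in time polynomial in $L$, $\Gamma$, and $\Lambda$.

### B. Lower Bounds

A *dual-cut algorithm* knows $X$, $f$, and $W$, but learns about the recourse only by evaluations at points of $X$. Each sub-problem returns its value and, for some optimal solution, the scenario $w$ and the coefficients $(v^Tb,v^TA,v^TC)$. The algorithm may use randomness and unlimited computation. Algorithm 1 with the centroid rule and the method of [1] are of this kind.

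**Theorem 3:** Let $\Theta\subset\mathbb R^d$ be a full-dimensional polytope. Let $W_0(\theta)=\{w:G_0w\le z_0(\theta)\}$ be nonempty and bounded on $\Theta$, with $z_0$ affine. Suppose it has $\chi$ chambers and $m_0$ bases. For $n_\xi\ge1$, put

$$X=\Theta\times[-1,1]^{n_\xi},\qquad W(\theta,\xi)=W_0(\theta)^{m_0},\qquad f=0 .$$

Then $W$ also has $\chi$ chambers. Let $0<\varepsilon\le1/60$. Suppose a dual-cut algorithm makes at most $N$ evaluations and returns an $\varepsilon$-optimal point with probability at least $1/2$, for every complete linear recourse with $\sup_XF-\inf_XF\le6$. Then

$$N\ge\tfrac14\,\chi\,n_\xi\,\lfloor\log_{60}(1/\varepsilon)\rfloor-1 .$$

For $n_\xi\ge d$ and small $\varepsilon$, this matches Theorem 1-b) up to an absolute constant, whatever the chamber decomposition of $\Theta$. Products preserve total unimodularity and $\Lambda$. Hence, by Theorem 2-b), the factor $\Gamma^d\Lambda^{d(d+1)}$ is also necessary for dual-cut algorithms.

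The proof hides a convex function of Nemirovski–Yudin type [13] in each chamber and reveals random signs as in [14]. Basu et al. [15] use a related construction on the fibers of a mixed-integer convex problem. Here the parts are separated by the uncertainty set.

The next result applies also to algorithms that read the recourse data.

**Theorem 4:** Problem (1) with rational linear data is $\Sigma_2^p$-hard even with one continuous first-stage variable, complete recourse, totally unimodular $G$, and Assumption 2 with $d=\Lambda=1$, when $\Gamma$ is encoded in binary.

Thus no polynomial-time algorithm with a mixed-integer LP oracle solves these instances, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

## V. APPLICATIONS

In these examples, $X$ is a polytope, the data are rational and linear, and Assumption 1 holds. The recourse is otherwise arbitrary.

### A. Application 1: Variable Budget

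Following [16], let

$$W(x)=\{w\in[0,1]^{n_w}:\mathbf 1^Tw\le\theta(x)\},$$

where $\theta:X\to[0,n_w]$ is affine. A slack changes sign only where $\theta$ is an integer, so $\chi\le n_w$. Algorithm 1 finds an exact optimum with at most $n_w+1$ master problems and $\mathrm{poly}(L)$ evaluations.

In comparison, $W$ has more than $2^{n_w}$ bases. Already for the shortage recourse $\min\{\mathbf 1^Ty:y\ge w-x,\ y\ge0\}$, the set $U$ is a cube and $q=2^{n_w}$.

### B. Application 2: Uncertainty Reduction Programs

Suppose $d$ programs, run at levels $\theta(x)\in[0,\Gamma]^d$, reduce the upper bounds of groups of parameters, in the spirit of [7]:

$$W(x)=\{w:0\le w\le\bar w-E\theta(x),\ G'w\le g'\}.$$

Here $\theta$ is affine, $E$ is a zero-one matrix, and $\bar w,g'$ are integral. Let $G'$ be totally unimodular, as it is for nested budgets or for ramp limits. Then $\Lambda=n_w+1$ is admissible. For fixed $d$, at most $O(\Gamma^dn_w^{d(d+1)})$ master problems are needed.

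### C. Application 3: Reserve Provision

In the reserve model of [1], $W(x)=\prod_t[-x_t,x_t]$ with $x_t\ge0$. Every basis is always feasible, so $\chi=1$ although $h$ has large rank. Two master problems suffice. This agrees with the convexity of separable models [6].

## VI. CONCLUSIONS

For piecewise affine decision dependence, the number of chambers bounds the number of nonconvex master problems. With rational linear data or complete recourse, it also bounds the number of sub-problem calls, up to the cost of one convex search per chamber. The $O(p+q)$ guarantee is kept throughout. For continuous decisions, fixed rank, and polynomially bounded $\Gamma$ and $\Lambda$, the new bound is polynomial.

The method gives no gain for purely binary first stages. The matching lower bound does not cover methods that place the recourse constraints in the master problem. Whether those methods can lower the exponent $d(d+1)$ remains open.

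## APPENDIX

We begin with the facts about chambers that the proofs need. They are classical in substance [9], [10]. We include a proof that allows degeneracy.

**Lemma 1:** Let $Z$ be a slice.

a) If $\hat x$ is generic and $\hat\lambda$ attains the minimum in (2) at $(\hat x,a)$, then $\sigma(x,a)\le\hat\lambda^Tz(x)$ on $Z$, with equality on $K(\hat x)$.

b) The chambers cover $Z$, and their interiors are nonempty and pairwise disjoint.

*Proof of Lemma 1.* A basis that is feasible at a generic point is feasible near it. So $K(\hat x)$ contains a neighborhood of $\hat x$.

*Assertion a):* The inequality is weak duality. The LP (2) at $\hat x$ has a basis $I$ that is both primal and dual feasible. Dual feasibility does not depend on $x$, so $w_I(x)$ is optimal for every $x\in D_I\supseteq K(\hat x)$. The affine function $\hat\lambda^Tz-a^Tw_I$ is nonnegative near $\hat x$ and zero at $\hat x$. Hence it vanishes on $Z$.

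*Assertion b):* The chambers are closed and finite in number, and generic points are dense. So the chambers cover $Z$.

If two interiors meet, they share a generic point. It thus suffices to show that a generic $x'\in K(\hat x)$ has the same feasible bases as $\hat x$. Every basis feasible at $\hat x$ is feasible at $x'$ by definition. Conversely, let $I'$ be feasible at $x'$, and put $a=G_{I'}^T\mathbf 1$. On $D_{I'}$, the unique maximizer of $a^Tw$ is $w_{I'}$. Choose $I$ for $(\hat x,a)$ as in a). Both bases are feasible near $x'$, so $w_I=w_{I'}$ near $x'$, and hence on $Z$. Therefore $\hat x\in D_I=D_{I'}$. ∎

We also use the following theorem [3, Theorem 6.4.1]. Given a dimension, a bound $\varphi$, and a strong separation oracle for a polyhedron defined by inequalities of encoding length at most $\varphi$, an oracle-polynomial algorithm finds a point of the polyhedron or declares it empty. Let $\mathcal E$ be this algorithm, modified to query a point before returning it. When the answers have length at most $\varphi$, it makes at most $T$ queries, with $T$ polynomial in the dimension and $\varphi$.

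**Lemma 2:** Suppose each query of $\mathcal E$ is answered by an inequality of length at most $\varphi$ that the query violates. Once $\mathcal E$ halts or has received $T$ answers, the answers have no common solution.

*Proof of Lemma 2.* The answers are valid separation answers for the polyhedron they define. If it were nonempty, $\mathcal E$ would query one of its points before halting and within $T$ queries. But every query violates its own answer. ∎

### Proof of Theorem 1

We use three observations.

- **(O1)** For $x\in X_R$, the pair $(x,S(x))$ is feasible in every MP.
- **(O2)** After $x$ is evaluated, every MP-feasible pair $(x,\alpha)$ has $f(x)+\alpha\ge UB$.
- **(O3)** Every RMP-feasible pair is MP-feasible. The converse holds for pairs with $x\in K(\hat x)$.

The first follows from (3). For the second, the returned cut either excludes $x$ or forces $\alpha\ge S(x)$. The third is Lemma 1-a).

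*Correctness.* By (O1), $LB\le F^*<\infty$. At termination $UB\le LB+\varepsilon$, so an incumbent exists and is $\varepsilon$-optimal. It is robust feasible by definition.

*The bounds in $p+q$.* Suppose an odd step adds no new cut. Then the RMP is unchanged, and (O2) and (O3) give $\mathrm{val}\ge UB$. The phase ends at the next test. Consequently, each phase has at most one such step, and every even step follows an odd step that added a new cut. This gives

$$\#\text{evaluations}\le2(p+q)+\#\text{phases}.$$

The first RMP of a phase has value $LB$, by (O3) and $x^k\in K(\hat x)$. So the first step is always carried out. If it adds no new cut, then $LB\ge UB$ and the MP is unchanged, so the algorithm stops at line 3. Hence there are at most $p+q+1$ phases and at most $3(p+q)+1$ evaluations.

*At most $\chi$ phases.* When a phase with chamber $K$ ends, (O3) shows that every MP-feasible pair with $x\in K$ has value at least $UB-\varepsilon$. This stays true, because the pool grows and $UB$ does not increase. If a later MP solution lies over $K$, the algorithm stops. So no chamber is used twice. The number of MPs is one more than the number of phases.

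It remains to show that, in cases a) and b), a phase ends no later than the test following its $T$-th even step.

*Case a).* All vertices $v_j$, and all elements of $\mathcal L(-C^Tv_j)$, have length $\mathrm{poly}(L)$. By (2), the constraint $\ell_j\le\psi_j$ is the system

$$(\hat\lambda_j-\lambda)^Tz(x)\le0,\qquad\lambda\in\mathcal L(-C^Tv_j). \tag{7}$$

Thus every RMP is an LP in $(x,\alpha)$ whose individual constraints have length $\mathrm{poly}(L)$. By Cramer's rule, its value, if finite, has denominator at most some $N_0=2^{\mathrm{poly}(L)}$, regardless of the size of the pool.

For finite $UB$, let $UB^-$ be the largest fraction with denominator at most $N_0$ that is strictly below $UB$. Since $|UB|\le2^{\mathrm{poly}(L)}$, this fraction has length $\mathrm{poly}(L)$.

The ellipsoid rule starts a fresh run of $\mathcal E$ in each phase and resumes it at each even step. A repeated query receives its earlier answer. A query outside $Z$ is answered by a violated inequality of $Z$. The first other query $x'$ is the test point. If its evaluation returns cut $j$, the answer is as follows.

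1. If $\psi_j(x')<\ell_j(x')$, return the inequality (7) for a $\lambda$ that is optimal at $x'$.
2. Otherwise, if $\tau_j=0$, return $\ell_j(x)\le0$.
3. Otherwise, return $f(x)+\ell_j(x)\le UB^-$, using the updated $UB$.

The point $x'$ violates its answer in each case. In case 1 this is the stated condition. In case 2, $\ell_j(x')=R(x')>0$. In case 3, $f(x')+\ell_j(x')=F(x')\ge UB>UB^-$. All answers have length at most some $\varphi=\mathrm{poly}(L)$, which we give to $\mathcal E$.

Suppose test (ii) fails. Then $\mathrm{val}$ is below the current and all earlier values of $UB$. By the bound on its denominator, it is at most every $UB^-$ used so far. So $\bar x$ satisfies all answers given so far and all inequalities of $Z$. By Lemma 2, the run can neither halt nor reach $T$ answers without first producing another test point. Hence the rule is well defined, and the phase has ended once $T$ test points have been evaluated.

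*Case b).* If $Z$ is a point, the phase ends after one step by (O2). Assume $\dim Z\ge1$. After the first evaluation, $UB$ is finite. The set $P$ in (6) is convex and can only shrink during the phase.

Suppose test (ii) fails while $UB$ is finite, so that $\mathrm{val}<UB-\varepsilon$. Put $t=\varepsilon/(V+\varepsilon)$. For $x\in K(\hat x)$, the pair $(x,S(x))$ is RMP-feasible and has value at most $UB+V$. Since

$$(1-t)\,\mathrm{val}+t(UB+V)<UB,$$

convexity gives $(1-t)\bar x+tK(\hat x)\subseteq P$. Therefore

$$\mathrm{vol}(P)\ge t^n\nu\,\mathrm{vol}(Z). \tag{8}$$

In particular, the centroid is defined. By (O2) and (O3), it no longer belongs to $P$ after it is evaluated. So the new $P$ lies in a half-space whose boundary passes through the old centroid. By Grünbaum's theorem [17], such a half-space contains at most a fraction $1-1/e$ of the old volume.

If the test failed after $T$ even steps, (8) would give $t^n\nu\le(1-1/e)^T$. This contradicts the choice of $T$, because $1/\ln(e/(e-1))<2.2$. ∎

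### Proof of Theorem 2

Let $\mathcal H$ be the set of pairs $(a,\beta)\in\mathbb Z^d\times\mathbb Z$ with $0<\|a\|_\infty\le\Lambda$ whose hyperplane $a^T\theta=\beta$ meets $[0,\Gamma]^d$. Each $a$ admits at most $d\Lambda\Gamma+1$ values of $\beta$, so

$$|\mathcal H|+1\le(2\Lambda+1)^d(d\Lambda\Gamma+1)\le3^d(d+1)\Gamma\Lambda^{d+1}.$$

*Assertion a):* For a basis $I$ and $i\notin I$, the rows in $I\cup\{i\}$ have exactly one linear dependence up to scaling, and it is a circuit $\mu$. The corresponding slack is a nonzero multiple of

$$\mu^Tz(x)=\mu^Tg+(H^T\mu)^T\theta(x).$$

So the slack either has constant sign on $X$ or vanishes exactly where $\theta(x)$ lies on a hyperplane of $\mathcal H$.

Work in the affine hull of $\theta(X)$, and discard the hyperplanes that contain it. The rest cut it into at most $(|\mathcal H|+1)^d$ open cells. Generic points mapped into the same cell have the same feasible bases, and every chamber arises from such a point. The bound follows.

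*Assertion b):* Take $X=[0,\Gamma]^d$ and

$$W(\theta)=\prod_{(a,\beta)\in\mathcal H}\{w\in\mathbb R:\ -d\Lambda\Gamma-1\le w,\ \ w\le a^T\theta,\ \ w\le\beta\}.$$

The rows of $G$ are signed unit vectors, so $G$ is totally unimodular. Each circuit joins two rows of one factor and has $H^T\mu\in\{0,\pm a\}$. The chambers are the closures of the cells into which $\mathcal H$ cuts the box.

Put $\rho=(d+1)4^d$. If $\Lambda<3\rho$, the coordinate hyperplanes give $\chi\ge\Gamma^d$, which suffices. Otherwise let $N=\lfloor\Lambda/(3\rho)\rfloor\ge\Lambda/(6\rho)$. For each $\theta$, consider the lattice

$$\mathbb L_\theta=\{(a/N,\ N^d(a^T\theta-\beta)):a\in\mathbb Z^d,\ \beta\in\mathbb Z\},$$

which has determinant one. Call $\theta$ *good* if $\mathbb L_\theta$ has no nonzero vector of maximum norm below $1/4$.

Such a vector must have $0<\|a\|_\infty<N/4$, and there are at most $(3N/4)^d$ such $a$. For each of them, $a^T\theta$ lies within $N^{-d}/4$ of an integer on a fraction $N^{-d}/2$ of the box. Hence at least half of the box is good.

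By Minkowski's second theorem [18], the product of the $d+1$ successive minima of $\mathbb L_\theta$ in the maximum norm is at most one. For good $\theta$, the largest is therefore at most $4^d$. Rounding coordinates with respect to independent vectors attaining these minima shows that every open cube of half-side $\rho$ contains a lattice point.

Let $\theta$ be a good point of an open cell, and let $\theta'$ lie in the same cell. Choose $\delta\in\{\pm1\}^d$ with $\delta^T(\theta'-\theta)=\|\theta'-\theta\|_1$. The cube centered at $(2\rho\delta,-\rho)$ yields an integer pair $(a,\beta)$ with

$$\rho N<\delta_ia_i<3\rho N\le\Lambda\quad(i\in[d]),\qquad -2\rho N^{-d}<a^T\theta-\beta<0 .$$

This hyperplane does not meet the cell, so $a^T\theta'-\beta<0$ too. Thus

$$\rho N\|\theta'-\theta\|_1\le a^T(\theta'-\theta)<2\rho N^{-d}.$$

Every cell containing a good point therefore has volume at most $(4N^{-d-1})^d$. It follows that $\chi\ge\Gamma^dN^{d(d+1)}/(2\cdot4^d)$. ∎

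### Proof of Corollary 1

Theorems 1-a) and 2-a) bound the number of evaluations, and hence the size of the pool. For fixed $d$, the cells in the proof of Theorem 2-a) can be listed in polynomial time. The closures of their nonempty preimages cover $X$. On each closure every $\psi_j$ is affine, and Lemma 1-a) gives its formula. So each MP takes one LP per cell.

The RMPs and the computations in Remark 2 are LPs of polynomial size. The algorithm $\mathcal E$ runs in polynomial time, and $UB^-$ is found by continued fractions. ∎

### Proof of Theorem 3

A basis of the product consists of one basis for each factor, and the slacks are those of $W_0$. So the chambers of $W$ are $K_i\times[-1,1]^{n_\xi}$, where $K_1,\dots,K_\chi$ are the chambers of $W_0$. Put $J=\lfloor\log_{60}(1/\varepsilon)\rfloor\ge1$.

*Step 1: A random convex function.* Draw independent fair signs $\delta_{t,l}$ for $0\le t<J$ and $l\in[n_\xi]$. Define

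$$o_0=0,\qquad o_{t+1}=o_t-\tfrac23\,3^{-t}\delta_t,\qquad\omega_t(\xi)=3^t\|\xi-o_t\|_\infty,$$

$$\phi(\xi)=\max_{0\le t<J}60^{-t}\max\Big\{\omega_t(\xi)-2,\ \ \tfrac16+3^t\max_l\delta_{t,l}(\xi_l-o_{t,l})\Big\}.$$

This is a maximum of affine *pieces*, grouped into *levels* $t$. Level $t$ is at most $60^{-t}(1+\omega_t)$, and $1+\omega_{t+1}\le3(1+\omega_t)$. Hence

$$\text{every level after }t\text{ is at most }60^{-t}(1+\omega_t)/20. \tag{9}$$

Level $0$ lies in $[-5/6,7/6]$ on the cube $[-1,1]^{n_\xi}$. With (9), this gives $-1<\phi<2$ there.

Summing a geometric series gives $3^t\delta_{t,l}(o_{J,l}-o_{t,l})\in[-1,-1/3]$ for all $t<J$ and all $l$. So $o_J$ lies in the cube, and

$$\phi(o_J)\le-60^{1-J}/6\le-10\varepsilon. \tag{10}$$

To answer a query $\xi$, reveal signs as follows. Go to the first level $t$ that has unrevealed signs, so that $o_t$ is known. Reveal these signs in order of decreasing $|\xi_l-o_{t,l}|$, and stop as soon as $\delta_{t,l}(\xi_l-o_{t,l})\ge0$. If the level runs out, continue with the next. If all signs run out without a stop, say that the query *exhausts* $\phi$.

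Each revealed sign causes a stop with conditional probability at least $1/2$. So a query reveals at most two signs in expectation.

Suppose the procedure stops at $(t,l)$. The known pieces then have maximum at least

$$60^{-t}\max\{\omega_t-2,\tfrac16\}\ge60^{-t}(1+\omega_t)/19>0 .$$

The unknown pieces of level $t$ are no larger than piece $(t,l)$, and later levels are smaller by (9). Thus $\phi(\xi)>0$, and a known piece attains this value.

*Step 2: One function in each chamber.* Index the factors of $W$ by the bases $I$ of $G_0$, and write $w=(w^I)_I$. Define

$$\zeta_i(\theta,w)=\sum_{I:\,D_I\supseteq K_i}\mathbf 1^T\big(z_{0,I}(\theta)-G_{0,I}w^I\big),\qquad\rho_i(\theta)=\min_{w\in W_0(\theta)^{m_0}}\zeta_i(\theta,w).$$

The function $\rho_i$ is nonnegative, continuous, and piecewise linear on $\Theta$. It vanishes exactly when all these bases are feasible, that is, exactly on $K_i$.

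Choose an interior point $\theta_i$ of $K_i$, and let $\gamma_i$ be the gauge of $K_i$ about $\theta_i$. This is a nonnegative maximum of affine functions, with $\gamma_i(\theta_i)=0$ and $K_i=\{\gamma_i\le1\}$. Call $\{\gamma_i\le1/2\}$ the *core* of $K_i$. Choose $\kappa>0$ so large that, for every $i$,

$$6\gamma_i-1-\kappa\rho_i\le5\quad\text{on }\Theta, \tag{11}$$
$$\max\{6\gamma_i-1,2\}-\kappa\rho_i<-1\quad\text{on the core of each }K_j,\ j\ne i. \tag{12}$$

For (11), triangulate $\Theta$ so that $\gamma_i$ and $\rho_i$ are affine on each simplex. It then suffices to check finitely many vertices, and $\gamma_i\le1$ wherever $\rho_i=0$. For (12), Lemma 1-b) shows that the core of $K_j$ is a compact set disjoint from $K_i$.

Take independent copies $\phi_1,\dots,\phi_\chi$ of $\phi$. In the *null instance*, put $\tilde\phi_i=\max\{\phi_i,0\}$ for every $i$. *Instance $i^*$* is the same, except that $\tilde\phi_{i^*}=\phi_{i^*}$. The recourse value is

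$$Q(\theta,\xi,w)=\max_i\Big(\max\{6\gamma_i(\theta)-1,\ \tilde\phi_i(\xi)\}-\kappa\zeta_i(\theta,w)\Big).$$

This is a maximum of finitely many affine functions $Q_l$. Choose one constant $Q_0$ that exceeds $|Q|$ on the graph of $W$ in all instances. Then

$$Q+Q_0=\min\{y:\ 0\le y\le2Q_0,\ y\ge Q_l+Q_0\text{ for all }l\}$$

is a complete linear recourse. Each affine piece is the cut of a vertex of $U$, namely a negative unit vector. The feasibility sub-problem can always return $\pi=0$. We omit the common shift $Q_0$, so that

$$S(\theta,\xi)=\max_i\Big(\max\{6\gamma_i(\theta)-1,\ \tilde\phi_i(\xi)\}-\kappa\rho_i(\theta)\Big).$$

Since the chambers cover $\Theta$, we have $S\ge-1$. By (11), $S\le5$.

If $\theta$ lies in no core, then $S>2$, and a gauge piece attains it. The answer reveals no signs. If $\theta$ lies in the core of $K_j$, then (12) gives

$$S(\theta,\xi)=\max\{6\gamma_j(\theta)-1,\ \tilde\phi_j(\xi)\}.$$

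We answer by applying Step 1 to $\phi_j$. In both cases, the returned scenario is a fixed minimizer of the relevant $\zeta_i(\theta,\cdot)$, which carries no further information.

*Step 3: Counting.* Treat the output as one more query, and fix the signs and the algorithm's random choices. The runs on the null instance and on instance $i^*$ agree until a query exhausts $\phi_{i^*}$. All values returned before then are nonnegative.

By (10), instance $i^*$ has optimal value at most $-10\varepsilon$, so an $\varepsilon$-optimal point has negative value. Success on instance $i^*$ therefore requires the null run to exhaust $\phi_{i^*}$.

The null run reveals at most $2(N+1)$ signs in expectation. Exhausting a function requires all of its $n_\xi J$ signs. Averaging over $i^*\in[\chi]$ gives

$$\frac12\le\frac{2(N+1)}{\chi\,n_\xi J},$$

which is the claim. ∎

### Proof of Theorem 4

Eggermont and Woeginger [19] proved the following problem $\Sigma_2^p$-hard. Given positive integers $a_1,\dots,a_m$ and an interval $[l,u]$ with positive integer endpoints, is some integer in the interval not a subset sum? We may assume $u\le\Gamma:=\sum_ia_i$. Take

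$$X=[l,u],\qquad W(x)=\{w:0\le w\le a,\ \mathbf 1^Tw=x\},\qquad f=-\Gamma,$$

with recourse $\min\{\mathbf 1^Ty:\ y\ge w,\ y\ge a-w,\ 0\le y\le a\}$.

This recourse is complete, and $G$ is totally unimodular. A circuit either consists of the two rows of the equation or contains at most one of them, so $\Lambda=1$ is admissible. Moreover,

$$-F(x)=\min_{w\in W(x)}\sum_i\min\{w_i,\ a_i-w_i\}.$$

The right-hand side equals the distance from $x$ to the nearest subset sum. It is at least that distance, as one sees by rounding each $w_i$ to the nearer of $0$ and $a_i$. It is at most that distance, because one can start from a nearest subset sum and move coordinates in one direction until their sum is $x$.

Hence $F^*\le-1$ if some integer in $[l,u]$ is not a subset sum, and $F^*\ge-1/2$ otherwise. ∎
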